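# Pessimism-Free Offline RL over Finite Model Classes: Behavior Regularization Costs a Factor $\sqrt H$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based offline reinforcement learning (RL) under partial coverage usually rely on pessimism. A common alternative leaves the learned model unchanged and only keeps the action distribution close to the behavior policy. We determine the sample complexity of this alternative. The setting has horizon $H$, total reward in $[0,1]$, a Markov behavior policy, a realizable class of $N$ candidates, and a comparator with concentrability at most $C$.

Given $C$, one posterior sample and one linear program produce a behavior-regularized policy within $\varepsilon$ of the comparator from $\widetilde O(\sqrt H\,C\log N/\varepsilon^2)$ episodes. The bound is tight up to logarithms for action regularizers that vanish at the behavior policy, provided the learned model is a reward-independent average of the candidates. Pessimism needs only $\widetilde O(C\log N/\varepsilon^2)$ episodes when $\varepsilon\le H^{-1/2}$. We also show that a self-consistent policy whose critic contains no penalty at all exists and needs $\widetilde O(H^{3/2}C\log N/\varepsilon^2)$ episodes, after one scalar is tuned.

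## 1 Introduction

A policy optimized in a learned model is drawn to the model's errors. The standard remedy is pessimism, which subtracts an uncertainty penalty [2, 3] or plans against the worst plausible model [4, 5]. Pessimistic methods compete with every policy whose state-action distribution is covered by the data.

Lin et al. [1] argue that this remedy is too conservative. Their method, PSPO, plans in a posterior average of an ensemble and relies on KL regularization toward the behavior policy for robustness. Their analysis concerns convergence inside the learned model. It does not bound the return in the true environment.

Such a bound is difficult because regularization acts on one decision at a time. A covered comparator may deviate from the behavior policy at every step, so the regularizer must allow this. Deviations of the same size can also compound and reach states that are exponentially rare in the data. This leads to the question:

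*Can behavior regularization alone prevent model exploitation under partial coverage, and how much data does it need?*

We show that it can, and we identify the cost up to logarithms, for finite realizable classes and Markov behavior policies.

**Algorithm.** Flow-Scaled Policy Optimization (FSPO) draws one model from the ordinary posterior and maximizes the predicted return. The deviation it allows at a state is inversely proportional to how much the policy overvisits that state. The resulting problem is a linear program and uses no measure of model uncertainty.

**Theoretical Analysis.** Given a coverage level $C$, FSPO needs $\widetilde O(\sqrt H\,C\log N/\varepsilon^2)$ episodes (Theorem 1). As in PSPO, its critic includes the regularizer. Theorem 2 removes that term as well. It costs another factor $H$ and comes without a running-time bound.

**Lower Bound.** If the learned model is a reward-independent average of the candidates, no choice of action regularizers improves on FSPO by more than logarithms (Theorem 3). The regularizers may depend arbitrarily on the state, the data and the reward.

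## 2 Related Work

**Offline RL.** Uehara and Sun [4] proved partial-coverage guarantees for pessimism over general model classes. Wang et al. [5] obtained horizon-free bounds under an empirical coverage coefficient.

Behavior regularization can enter the actor alone or both the actor and the critic [6]. Its classical analysis requires coverage of all policies satisfying the constraint [7]. Huang et al. [8] showed that $\chi^2$ regularization gives single-policy guarantees in contextual bandits. Applied to whole trajectories, that approach involves a density ratio that can be exponential in $H$ even when $C$ is constant. Recent pessimism-free guarantees [9, 10] concern the KL-regularized objective, whereas ours concern the unregularized return.

Other methods regularize or bound the occupancy measure itself [11, 12], and Laidlaw et al. [13] argue that this is preferable to regularizing actions. We borrow the linear-programming view from this line. To our knowledge, no earlier work gives matching bounds for action regularization under state-action coverage.

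**Bayesian RL.** Ghosh et al. [14] advocate maximizing the posterior expected return. Existing guarantees for offline posterior sampling with general classes are averaged over the prior [4] or use a pessimistically tilted posterior [15]. Ours hold for every true model in the class and use the unmodified posterior.

**Techniques.** Lemma 1 adapts the entropy bound on the variation of martingales in repeated games [16]. Trajectory-level Hellinger analysis follows [17]. The policy in Theorem 2 is a statewise quantilizer [18]. Its fixed point resembles equilibria of capacitated traffic networks [19], and its analysis is in the spirit of the bicriteria bound for selfish routing [20].

## 3 Preliminaries and Notations

The state and action spaces are finite. States are divided into layers $1,\dots,H$, followed by one terminal state. The initial distribution $\rho_0$ and the reward $r\ge0$ are known. The total reward is at most $1$ on every path that some candidate model allows.

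For a policy $\pi$ and a kernel $T$, write $\mathbb P^\pi_T$ for the trajectory law, $J(\pi,T)$ for the return, and $Q^\pi_T,V^\pi_T$ for the value functions. Let $d^\pi_T(s,a)$ be the probability of visiting $(s,a)$, and let $d(s)=\sum_ad(s,a)$.

A *partial flow* of $T$ is a function $f\ge0$ on state-action pairs such that, at each nonterminal $s'$,
$$\sum_a f(s',a)\le\rho_0(s')+\sum_{s,a}f(s,a)T(s'|s,a).$$
It is a *flow* if equality holds throughout. Flows are exactly the occupancies of policies, and each is realized by a Markov policy.

The data are $n$ independent episodes from $\mathbb P^\star=\mathbb P^\mu_{T^\star}$. The true kernel $T^\star$ lies in a known finite class $\mathcal T$. The behavior policy $\mu$ lies in a known finite class $\mathcal M$ of Markov policies. Put $N=|\mathcal T||\mathcal M|$. The concentrability of a possibly history-dependent policy is
$$C(\pi)=\max_{s,a}\ d^\pi_{T^\star}(s,a)/d^\mu_{T^\star}(s,a),\qquad 0/0=0.$$

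The Hellinger distance is given by $D^2(P,P')=1-\sum\sqrt{PP'}$, and total variation is at most $\sqrt2D$. For a failure probability $\delta\in(0,1)$, set
$$\zeta=\frac{\log(3N/\delta)}n\ge\frac1n,\qquad \Gamma=\sqrt{H\log(en)}.$$
The letter $c$ denotes positive universal constants. Tildes hide factors logarithmic in $H$, $C$, $1/\varepsilon$ and $\log N$.

## 4 Formulation

### 4.1 Objective Function

Fix a learned pair $(\hat T,\hat\mu)$ and $\lambda\in\{0,1\}$. Take regularizers $\Omega_s:\Delta(\mathcal A)\to[0,\infty]$ with $\Omega_s(\hat\mu(\cdot|s))=0$. A policy is *behavior-regularized* if, with $V=0$ at the terminal state,
$$
\begin{aligned}
Q(s,a)&=r(s,a)+\textstyle\sum_{s'}\hat T(s'|s,a)V(s'),\\
\pi(\cdot|s)&\in\arg\max_p\{\langle p,Q(s,\cdot)\rangle-\Omega_s(p)\},\\
V(s)&=\langle\pi(\cdot|s),Q(s,\cdot)\rangle-\lambda\,\Omega_s(\pi(\cdot|s)).
\end{aligned}\tag{1}
$$
Taking $\lambda=1$ and a multiple of the KL divergence gives the finite-horizon form of the soft backup in [1]. Taking $\lambda=0$ gives the unpenalized critic $Q^\pi_{\hat T}$. Infinite values of $\Omega_s$ encode hard constraints.

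**Definition (Behavior-Regularized Learner).** Such a learner selects $\hat\mu\in\mathcal M$ and forms $\hat T=\sum_{T\in\mathcal T}P(T)T$, using weights $P$ that do not depend on the reward. It then returns a policy satisfying (1). It may randomize, and its regularizers may depend on both the data and the reward.

Maximum-likelihood models qualify. So do posterior samples and posterior means under any reward-independent prior on $\mathcal T$.

### 4.2 Posterior Distribution

Our algorithms put the uniform prior on $\mathcal T\times\mathcal M$ and draw $(\hat T,\hat\mu)$ once from the posterior. Write $\hat m=d^{\hat\mu}_{\hat T}$.

**Proposition 1 (Posterior Concentration).** With probability at least $1-\delta$, each of $\mathbb P^\mu_{\hat T}$, $\mathbb P^{\hat\mu}_{T^\star}$ and $\mathbb P^{\hat\mu}_{\hat T}$ is within squared Hellinger distance $\zeta$ of $\mathbb P^\star$. In particular, $D^2(\mathbb P^{\hat\mu}_{\hat T},\mathbb P^{\hat\mu}_{T^\star})\le4\zeta$.

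### 4.3 Theoretical Properties of the Sampled Model

For $K\ge1$ and a Markov policy $\nu$, call a Markov policy $\pi$ *$K$-admissible* for $(T,\nu)$ if
$$d^\pi_T(s)\,|\pi(a|s)-\nu(a|s)|\le K\,d^\nu_T(s,a)\quad\text{for all }s,a.\tag{2}$$
At a state visited $x$ times as often as under $\nu$, action probabilities may thus change by a relative amount $K/x$.

**Proposition 2 (Admissible Policies Cannot Exploit the Model).** Let $\pi$ be $K$-admissible for $(T,\nu)$. Suppose $D^2(\mathbb P^\nu_T,\mathbb P^\nu_{T'})\le z$, where $T,T'\in\mathcal T$ and $z\ge1/n$. Then
$$|J(\pi,T)-J(\pi,T')|\le9\sqrt{K\Gamma z}.$$

A comparator covered in the true model need not be covered in the learned one. Discarding a small part of its flow repairs this.

**Proposition 3 (Transfer of Coverage).** Let $T\in\mathcal T$, and let $\nu$ and $\pi$ be Markov with $C(\pi)\le C$. Suppose $\mathbb P^\mu_T$ and $\mathbb P^\nu_T$ are within squared Hellinger distance $z\ge1/n$ of $\mathbb P^\star$. Then $T$ has a partial flow $f\le\min\{d^\pi_T,\,64C\,d^\nu_T\}$ with
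$$\langle f,r\rangle\ge J(\pi,T^\star)-4\sqrt{Cz}-176\,C\Gamma z.$$

## 5 Flow-Scaled Policy Optimization (FSPO)

### 5.1 Regularized Policy Optimization

Condition (2) is linear in the occupancy. FSPO therefore solves
$$
\max_{d\text{ a flow of }\hat T}\langle d,r\rangle
\quad\text{s.t.}\quad
|d(s,a)-d(s)\hat\mu(a|s)|\le K\hat m(s,a)\quad\forall s,a.\tag{3}
$$

**Theorem 1 (Sample Complexity of FSPO).** In the setting of Section 3, fix $C\ge1$ and set $K=64C$. Every solution of (3) is the occupancy of a policy $\hat\pi$ satisfying (1) with $\lambda=1$ and
$$\Omega_s(p)=\sum_a\alpha(s,a)\,|p(a)-\hat\mu(a|s)|$$
for some weights $\alpha\ge0$. With probability at least $1-\delta$, for every reward and every $\pi$ with $C(\pi)\le C$,
$$J(\pi,T^\star)-J(\hat\pi,T^\star)\le c\sqrt{\frac{C\sqrt{H\log(en)}\,\log(3N/\delta)}{n}}.$$
The same bound holds for $|J(\hat\pi,\hat T)-J(\hat\pi,T^\star)|$.

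### 5.2 Self-Consistent Policies with an Unpenalized Critic

With $\lambda=1$, the regularizer lowers the critic, which might be viewed as pessimism in another form. We now remove it from the critic.

For $q\in[0,1]$, let $\Delta_s(q)$ be the set of distributions $p$ on the support of $\hat\mu(\cdot|s)$ with $qp\le\hat\mu(\cdot|s)$. Maximizing a critic over this set conditions the behavior policy on its best $q$-fraction of actions. Call $\pi$ a *$K$-equilibrium* if, at every state,
$$
\pi(\cdot|s)\in\arg\max_{p\in\Delta_s(q(s))}\langle p,Q^\pi_{\hat T}(s,\cdot)\rangle,
\qquad
q(s)=\min\Big\{1,\frac{d^\pi_{\hat T}(s)}{K\hat m(s)}\Big\}.\tag{4}
$$
We set $q(s)=1$ if $\hat m(s)=0$. Such a policy satisfies (1) with $\lambda=0$.

**Theorem 2 (Unpenalized Critic).** In the setting of Section 3, a $K$-equilibrium exists for every $K\ge1$. With probability at least $1-\delta$, the following hold for every choice of equilibria $\pi_K$ and every comparator $\pi$, with $C=C(\pi)$.

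(a) For every $K\ge C$,
$$J(\pi,T^\star)-J(\pi_K,T^\star)\le c\big(C\sqrt H/K+\sqrt{K\Gamma\zeta}\big).$$

(b) If $\hat K$ maximizes $J(\pi_K,\hat T)-18\sqrt{K\Gamma\zeta}$ over $K\in\{1,2,4,\dots\}$, then
$$J(\pi,T^\star)-J(\pi_{\hat K},T^\star)\le c\,\Gamma^{3/2}\sqrt{C\zeta}.$$

**Remark (Scope of the Tuning Rule).** Part (a) uses no penalty anywhere and gives a rate of $n^{-1/3}$, up to logarithms, for a suitable $K$ fixed in advance. Part (b) reaches $n^{-1/2}$ without knowing $C$. It uses a deterministic penalty to select the scalar $K$, and this penalty never enters the model or the critic.

### 5.3 Algorithm and Implementation

**Algorithm 1 (FSPO).**

1. Draw $(\hat T,\hat\mu)$ from the posterior.
2. Compute $\hat m$ by one forward pass.
3. Solve (3), obtaining a flow $d$ and multipliers $\alpha$.
4. Return $\hat\pi(a|s)=d(s,a)/d(s)$ where $d(s)>0$. Elsewhere use a maximizer in (1).

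The program has $O(|\mathcal S||\mathcal A|)$ variables and constraints. It determines the regularization weights, critic and policy jointly, so no stability condition is needed.

## 6 The Price of Removing Pessimism

**Theorem 3 (Lower Bound).** Let $H\ge2000$, $C\ge6$, $N\ge2$ and $n\ge1$. There is a two-action problem with a known behavior policy and at most $N$ models with the following property. For every behavior-regularized learner, some true model and reward have an optimal policy $\pi^\star$ with $C(\pi^\star)\le C$ and
$$\mathbb E\big[J(\pi^\star,T^\star)-J(\hat\pi,T^\star)\big]\ge c\min\Big\{1,\sqrt{C\sqrt H\log N/n}\Big\}.$$

The hard instance is a corridor of width about $\sqrt H$. The optimal policy crosses it directly, while the behavior policy, started in the middle, wanders for about $H$ steps. If the learned model slightly favors staying inside, no regularizer can discourage staying, because imitation is free. The learner must either give up crossing or accumulate model error for about $H$ steps.

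For comparison, we record the guarantee of the pessimistic rule of [4, 5] under our coverage definition.

**Proposition 4 (Pessimistic Baseline).** Let $\mathcal V$ contain the models whose likelihood is at least $e^{-n\zeta}$ times the maximum. Let $\tilde\pi$ maximize $\min_{T\in\mathcal V}J(\cdot,T)$ over Markov policies. With probability at least $1-\delta$, every $\pi$ with $C(\pi)\le C$ satisfies
$$J(\pi,T^\star)-J(\tilde\pi,T^\star)\le c\big(\sqrt{C\zeta}+C\Gamma\zeta\big).$$

**Relationship Between the Guarantees.** Take a known behavior policy, the parameter range of Theorem 3, and $\varepsilon$ below a universal constant. By Theorem 1 with $\delta=\varepsilon/2$ and by Theorem 3, the best behavior-regularized learner needs
$$\widetilde\Theta\big(\sqrt H\,C\log N/\varepsilon^2\big)$$
episodes in the worst case to reach expected suboptimality $\varepsilon$. For $\varepsilon\le H^{-1/2}$, pessimism needs only $\widetilde O(C\log N/\varepsilon^2)$.

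## 7 Conclusion

For finite realizable classes and Markov behavior policies, behavior regularization alone controls model exploitation, provided its strength follows the policy's own state visitation. Up to logarithms, it matches pessimism in coverage, class size and accuracy. With a reward-independent model, it costs an unavoidable factor $\sqrt H$ in samples at high accuracy.

## Appendix A: Proofs

### A.1 Two Lemmas

**Lemma 1 (Total Variation Along Behavior Trajectories).** Let $\nu$ be Markov and let $u(s,a)\in[0,1]$. Put $u(s)=\sum_a\nu(a|s)u(s,a)$, with $u=1$ at the terminal state. Suppose
$$u(s,a)^2\le\sum_{s'}T(s'|s,a)u(s')^2\quad\text{for all }s,a,$$
and $\mathbb E_{\rho_0}u\ge1-z$ with $z\ge1/n$. Then
$$\sum_{s,a}d^\nu_T(s,a)\,|u(s,a)-u(s)|\le4\Gamma z.$$

*Proof.* Put $x=1-u^2$ on both states and pairs. By Jensen's inequality and the hypothesis, the sequence $x(s_1),x(s_1,a_1),x(s_2),\dots$ is a supermartingale under $\mathbb P^\nu_T$. Its initial mean is at most $2z$, so
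$$\sum_{s,a} d^\nu_T(s,a)\,[x(s)+x(s,a)]\le4Hz.\tag{5}$$

Let $g(x)=x(2-\log x)$, with $g(0)=0$. On $(0,1]$ we have $g'\ge1$ and $g''=-1/x$. Hence $F(t)=g(1-t^2)$ satisfies
$$F''(t)\le-2-\frac{4t^2}{1-t^2}\le-\frac2{1-t^2}.$$
Between $u(s)$ and $u(s,a)$, we have $1-t^2\le x(s)+x(s,a)$. Expanding $F$ around $u(s)$ and averaging over $a\sim\nu(\cdot|s)$ gives
$$F(u(s))-\mathbb E_aF(u(s,a))\ge\mathbb E_a\frac{(u(s,a)-u(s))^2}{x(s)+x(s,a)}.$$
If $u(s)=1$, both sides are zero, with the convention $0/0=0$.

Since $g$ is increasing and concave, $F(u(s,a))\ge\mathbb E_{s'}F(u(s'))$. Telescoping yields
$$\sum_{s,a} d^\nu_T(s,a)\frac{(u(s,a)-u(s))^2}{x(s)+x(s,a)}\le g(\min\{1,2z\})\le4z\log(en).$$
Combine this with (5) by Cauchy–Schwarz. ∎

For kernels $T$ and $T'$, define
$$X_h=\prod_{j<h}\sqrt{\frac{T'(s_{j+1}|s_j,a_j)}{T(s_{j+1}|s_j,a_j)}}.$$
Set $X_h=\infty$ after any transition that is impossible under $T$. A stopping time $\sigma\le H+1$ may decide whether $\sigma=h$ after seeing $a_h$. A first hitting time equals $H+1$ if the hit never occurs.

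**Lemma 2 (Stopped Likelihood Ratios).** If $\mathbb E^\pi_TX_\sigma\ge1-\kappa$, then $\mathbb P^\pi_T(X_\sigma>2)\le2\kappa$. Moreover, the laws of the stopped trajectory under $(\pi,T)$ and $(\pi,T')$ are within total variation $\sqrt{2\kappa}$.

*Proof.* The Hellinger affinity of the two stopped laws is $\mathbb E^\pi_TX_\sigma$, which gives the second claim. Since $\mathbb E^\pi_TX_\sigma^2\le1$, we have $\mathbb E^\pi_T(X_\sigma-1)^2\le2\kappa$, which gives the first. ∎

### A.2 Proof of Proposition 1

The likelihood factors into a transition part and an action part. Thus $\hat T$, $\hat\mu$ and $(\hat T,\hat\mu)$ are posterior samples in the families $\{\mathbb P^\mu_T\}$, $\{\mathbb P^\nu_{T^\star}\}$ and $\{\mathbb P^\nu_T\}$, respectively.

In each family, let $L$ be the likelihood of a candidate $P$ and $L^\star$ that of the truth. The probability of drawing $P$ is at most
$$\mathbb E\frac{L}{L+L^\star}\le\mathbb E\sqrt{L/L^\star}\le e^{-nD^2(P,\mathbb P^\star)}.$$
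A union bound gives failure probability at most $3Ne^{-n\zeta}=\delta$. The last claim follows from the triangle inequality. ∎

### A.3 Proof of Proposition 2

Define $u$ backward by
$$u(s,a)=\sum_{s'}\sqrt{T(s'|s,a)T'(s'|s,a)}\;u(s'),$$
with $u(s)$ as in Lemma 1. Then $\mathbb E_{\rho_0}u=1-D^2(\mathbb P^\nu_T,\mathbb P^\nu_{T'})$. Cauchy–Schwarz gives the other hypothesis of that lemma.

Let $\sigma$ be the first $h$ with $X_h>2$. Under $\mathbb P^\pi_T$, given the history through $s_h=s$, the expected increment of $X_hu(s_h)$ is
$$X_h\sum_a(\pi(a|s)-\nu(a|s))\,(u(s,a)-u(s)).$$
Sum over $h<\sigma$, and apply (2) and Lemma 1:
$$\mathbb EX_\sigma\ge\mathbb E[X_\sigma u(s_\sigma)]\ge1-z-8K\Gamma z\ge1-\kappa,\qquad\kappa=9K\Gamma z.$$

By Lemma 2, the stopped trajectories can be coupled to agree except with probability $\sqrt{2\kappa}$. Also, $\sigma\le H$ has probability at most $2\kappa$ under $T$. The returns therefore differ by at most
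$$\min\{1,\sqrt{2\kappa}+2\kappa\}\le2\sqrt{2\kappa}\le9\sqrt{K\Gamma z}.\qquad∎$$

### A.4 Proof of Proposition 3

Write $m=d^\mu_{T^\star}$.

**Step 1: an exceptional set that $\mu$ rarely visits.** Fix $P\in\{\mathbb P^\mu_T,\mathbb P^\nu_T\}$. Let $Y_h$ be the square root of the likelihood ratio of $P$ to $\mathbb P^\star$ on $(s_1,a_1,\dots,s_h,a_h)$.

Under $\mathbb P^\star$, both $Y$ and $Y^2$ are supermartingales, with $\mathbb EY_H\ge1-z$ and $\mathbb EY_1^2\le1$. Hence $\mathbb E(Y_\tau-1)^2\le2z$ for every stopping time $\tau\le H$. Stopping when $Y_h<1/2$ gives
$$\mathbb P^\star(\min_hY_h<1/2)\le8z.$$

For $m(s,a)>0$, let $y_P(s,a)=\mathbb E[Y_h\mid s_h=s,a_h=a]$, and let $B_P=\{y_P<1/4\}$. Given a visit to a pair in $B_P$ at step $h$, Markov's inequality shows that $Y_h<1/2$ with probability at least $1/2$. By the Markov property, this remains true given that it is the last visit to $B_P$. Summing over the last visit shows that $B_P$ is visited with probability at most $16z$.

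Let $B$ be the union of the two sets $B_P$. Under $\mathbb P^\star$, it is visited with probability at most $32z$.

**Step 2: the comparator rarely visits it.** Define
$$u(s,a)=\mathbf 1\{(s,a)\notin B\}\sum_{s'}T^\star(s'|s,a)u(s'),$$
with $u(s)$ its average under $\mu$. By Jensen's inequality and Step 1, Lemma 1 applies to $(T^\star,\mu)$ with parameter $32z$.

Let $I_h$ indicate that $B$ was not visited before step $h$. Telescoping $I_hu(s_h)$ under $\mathbb P^\pi_{T^\star}$ gives
$$\mathbb EI_{H+1}-\mathbb E_{\rho_0}u=\sum_h\mathbb E\big[I_h(u(s_h,a_h)-u(s_h))\big]\ge-128C\Gamma z.$$
So $\pi$ visits $B$ with probability at most $160C\Gamma z$.

**Step 3: stop the comparator.** Let $X_h$ be the square-root likelihood ratio of $T$ to $T^\star$, and put $e(s,a)=D^2(T^\star(\cdot|s,a),T(\cdot|s,a))$. Under $T^\star$, the expected decrease of $X$ at step $h$ is $X_he(s_h,a_h)$.

For $P=\mathbb P^\mu_T$ we have $Y_h=X_h$. Telescoping under $\mu$ therefore gives $\sum m\,y_P\,e\le z$, so $\sum_{(s,a)\notin B}m\,e\le4z$.

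Let $\sigma$ be the first $h$ with $X_h>2$ or $(s_h,a_h)\in B$. Then
$$1-\mathbb E^\pi_{T^\star}X_\sigma=\mathbb E^\pi_{T^\star}\sum_{h<\sigma}X_he(s_h,a_h)\le8Cz.$$
Lemma 2 and Step 2 give $\mathbb P^\pi_{T^\star}(\sigma\le H)\le176C\Gamma z$.

Let $f(s,a)$ be the probability under $(\pi,T)$ of visiting $(s,a)$ strictly before $\sigma$. This is a partial flow with $f\le d^\pi_T$. The reward bound follows by applying Lemma 2 to the reward collected before $\sigma$.

Finally, $f$ vanishes on $B$. Since $X_h^2\le4$ before $\sigma$, we have $f\le4d^\pi_{T^\star}\le4Cm$. Outside $B$, Jensen's inequality with $P=\mathbb P^\nu_T$ gives $d^\nu_T\ge m\,y_P^2\ge m/16$. Hence $f\le64C\,d^\nu_T$. ∎

### A.5 Proof of Theorem 1

**Regularized form.** The program is feasible because $\hat m$ satisfies its constraints. Let $\hat d$ be optimal, and put $v_d(s,a)=d(s,a)-d(s)\hat\mu(a|s)$. Let $\alpha^\pm\ge0$ be optimal multipliers for $\pm v_d\le K\hat m$, and set $\alpha=\alpha^++\alpha^-$.

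By duality, $\hat d$ maximizes $\langle d,r\rangle-\langle\alpha^+-\alpha^-,v_d\rangle$ over all flows. This function is at least $\langle d,r\rangle-\langle\alpha,|v_d|\rangle$, with equality at $\hat d$ by complementary slackness. Thus $\hat d$ also maximizes the latter, which is the return regularized by $\Omega$.

The regularized suboptimality of a policy is the occupancy-weighted sum of its nonnegative gaps in the maximization in (1). The policy of $\hat d$ therefore attains that maximum at every state it visits. Step 4 of Algorithm 1 handles the other states.

**Return.** Work on the event of Proposition 1, which does not depend on the reward. Replace $\pi$ by a Markov policy with the same occupancy under $T^\star$. Take $f\le K\hat m$ from Proposition 3, applied to $(\hat T,\hat\mu)$.

Extend $f$ to a flow layer by layer. If the incoming mass at $s$ is $d(s)\ge f(s)$, put
$$d(s,a)=f(s,a)+(d(s)-f(s))\hat\mu(a|s).$$
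Then $d\ge f$. Also, $v_d(s,a)=f(s,a)-f(s)\hat\mu(a|s)$ is a difference of two numbers in $[0,K\hat m(s,a)]$. So $d$ is feasible, and $J(\hat\pi,\hat T)\ge\langle f,r\rangle$.

The policy $\hat\pi$ is $K$-admissible for $(\hat T,\hat\mu)$. Proposition 2 with $z=4\zeta$ gives
$$|J(\hat\pi,\hat T)-J(\hat\pi,T^\star)|\le18\sqrt{K\Gamma\zeta}.$$
Together with Proposition 3, this proves the claim when $C\Gamma\zeta\le1$. Otherwise the claim is trivial. ∎

### A.6 Proof of Theorem 2

Unless $T^\star$ is written, all quantities refer to $\hat T$.

**Existence.** The sets $\Delta_s(q)$ are nonempty, compact and convex, and they have a closed graph in $q$. They are also lower hemicontinuous. For $q<1$, mixing with $\hat\mu$ makes every inequality $qp(a)\le\hat\mu(a|s)$ on the support strict. For $q=1$, the only element is $\hat\mu$, which belongs to all the sets.

Both $q(s)$ and $Q^\pi$ are continuous in $\pi$. Berge's maximum theorem and Kakutani's fixed-point theorem therefore give a solution $\pi_K$ of (4).

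Let $d$ be its flow and $J_K$ its return. If $d(s)\le K\hat m(s)$ on one layer, then (4) gives $d(s,a)\le K\hat m(s,a)$ there, and the state inequality follows on the next layer. Hence $d\le K\hat m$, and $\pi_K$ is $K$-admissible. On the event of Proposition 1,
$$J(\pi_K,T^\star)\ge J_K-\beta\sqrt K,\qquad \beta=18\sqrt{\Gamma\zeta}.\tag{6}$$

Let $U(K)$ be the largest reward of a partial flow bounded by $K\hat m$. We may assume $C\Gamma\zeta\le1$. Proposition 3 then gives
$$U(64C)\ge J(\pi,T^\star)-c\sqrt{C\Gamma\zeta}.\tag{7}$$

**Comparison with other capacities.** Put $A=Q^{\pi_K}-V^{\pi_K}$ and $G=\langle d,A_+\rangle$. Suppose $A(s,a)>0$ and $\hat m(s,a)>0$. The constraint on $a$ in (4) must be tight, since otherwise we could move probability to $a$ from an action with $A\le0$. Thus $d(s,a)=K\hat m(s,a)$.

Since $V^{\pi_K}\ge0$, every partial flow satisfies $\langle f,r\rangle-J_K\le\langle f,A\rangle$. Consequently, for every $K'\ge1$,
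$$U(K')-J_K\le(K'/K)\,G.\tag{8}$$

The variables $A_h=A(s_h,a_h)$ are among the increments of the Doob martingale of the total reward. Hence $\sum_h\mathbb EA_h^2\le1/4$, and
$$G=\tfrac12\sum_h\mathbb E|A_h|\le\sqrt H/4.$$
Equations (6)–(8) prove (a).

**A large $G$ implies room for improvement.** Put
$$\xi_h=\mathbf 1\{A_h>0\}-\mathbb P(A_h>0\mid s_h).$$
Starting from $W_0=1$, define
$$W_h=W_{h-1}+\frac{\xi_h}{4\Gamma}\mathbf 1\{|W_{h-1}-1|\le1/2\}.$$
This is a martingale with values in $[0,2]$. By the maximal Azuma inequality, it leaves $[1/2,3/2]$ with probability at most $2e^{-2\Gamma^2/H}\le n^{-2}$.

Let $\pi'$ choose $a_h$ with probability $\pi_K(a_h|s_h)W_h/W_{h-1}$. Its trajectory density relative to $\pi_K$ is $W_H\le2$, so its flow is at most $2K\hat m$. We have $\mathbb E[\xi_hA_h\mid s_h]=\mathbb E[(A_h)_+\mid s_h]$. The performance-difference identity then gives
$$
\begin{aligned}
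U(2K)-J_K&\ge\sum_h\mathbb E[W_hA_h]\\
&=\frac1{4\Gamma}\sum_h\mathbb E\big[\mathbf 1\{|W_{h-1}-1|\le1/2\}(A_h)_+\big]
\ge\frac{G-\sqrt H/(2n)}{4\Gamma}.
\end{aligned}
$$
The last step uses Cauchy–Schwarz. Substituting into (8),
$$U(K')-J_K\le\frac{4\Gamma K'}K\big(U(2K)-J_K+1/n\big).\tag{9}$$

**Choice of capacity.** Let $M$ be a power of two in $[2^{10}\Gamma^2,2^{11}\Gamma^2]$, and set $b=2\beta\sqrt M$. Let $K_0$ maximize $U(K)-b\sqrt K$ over $\{1,2,4,\dots\}$. Put $K=MK_0$ and $x=U(K_0)-J_K$.

Maximality gives $U(2K)-U(K_0)\le b\sqrt{2MK_0}$. By (9),
$$x\le\frac{4\Gamma}{M}\big(x+b\sqrt{2MK_0}+1/n\big).$$
Since $\sqrt M\ge32\Gamma$ and $1/n\le b$, this implies $x\le b\sqrt{K_0}/2$. Therefore
$$J_K-\beta\sqrt K\ge U(K_0)-b\sqrt{K_0}\ge U(64C)-b\sqrt{128C}.$$
The last inequality compares $K_0$ with a power of two in $[64C,128C]$. The definition of $\hat K$, together with (6) and (7), proves (b). ∎

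### A.7 Proof of Theorem 3

We use only one consequence of (1). Comparing the maximizer with $p=\mu(\cdot|s)$ gives $V(s)\ge\langle\mu(\cdot|s),Q(s,\cdot)\rangle$. Since $\Omega\ge0$, backward induction yields
$$V^{\hat\pi}_{\hat T}\ge V\ge V^\mu_{\hat T}\quad\text{at every state}.\tag{10}$$

**Construction.** Let $w\ge42$ be the largest even integer with $w^2+2\le H$. Put
$$k=\lfloor\log_2N\rfloor,\qquad p=\frac1{2w^2},\qquad\eta=\min\Big\{\frac12,\sqrt{\frac{Ckw}{108n}}\Big\},\qquad g=\frac\eta{160}.$$
Models are indexed by $\theta\in\{\pm1\}^k$.

At the initial state, the agent either enters or quits. The behavior policy enters with probability $6/C$ and is uniform at all other states.

Entering draws a uniform context $j\in\{1,\dots,k\}$ and an *arrival* $(t,x)$. The agent waits until corridor step $t\in\{1,\dots,w^2\}$ and then appears at position $x\in\{1,\dots,2w-1\}$. Arrivals have the following weights, normalized by $Z=w^2+2w-2$:

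- each $(1,x)$ has weight $1$;
- for $t\ge2$, both $(t,1)$ and $(t,2w-1)$ have weight $1/2$.

A corridor state records only the context, the current step and the position. The two actions are left and right. At each corridor step, the agent is sent to a *lottery* with probability $p$ and otherwise moves as chosen. Positions $0$ and $2w$ are absorbing exits. An agent still inside after step $w^2$ is also sent to the lottery.

Being sent to the lottery means moving to an absorbing state $(j,y)$, where $y=\pm1$ has probability $(1+\eta\theta_jy)/2$. No other transition depends on $\theta$.

We pair model $\theta$ with the following reward, paid in layer $H$.

| Outcome | Reward |
|---|---|
| Quit | $0$ |
| Left exit | $1/2$ |
| Right exit | $1/2+g$ |
| Lottery state $(j,y)$ | $1/2+\eta/8-\theta_jy/4$ |

The true mean reward of the lottery is $1/2-20g$.

**The optimal policy is covered.** If the right exit is reachable in time, going straight to it triggers the lottery with probability at most $2wp=1/w$. Its value is at least
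$$1/2+g(1-21/w)\ge1/2+g/2.$$
Longer paths to the same exit are worse, and all other paths have value at most $1/2$. An arrival that cannot reach the right exit is at position $1$, and it does best by exiting left at once. Let $\pi^\star$ enter, follow these rules in the corridor, and follow $\mu$ elsewhere.

Condition on entry and on the context. Without lotteries, induction on $t$ shows that $\mu$ gives every corridor state probability exactly $1/Z$. Since $(1-p)^{w^2}\ge1/2$, the actual probability lies in $[1/(2Z),1/Z]$. Every corridor state-action pair thus has probability at least $1/(4Z)$.

Under $\pi^\star$, such a pair is used by arrivals of total weight at most $3/2$: one on its diagonal, and possibly one at the right end. The occupancy ratio is therefore at most $6$. Waiting states have ratio $1$, and absorbing states inherit the bound from their inflow. Including the entry decision gives $C(\pi^\star)\le C$.

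**Many contexts are misestimated.** Given entry and the context, $\mu$ reaches the lottery with probability at most
$$(pw^2+1)(2w-1)/Z\le3/w.$$
The two lottery laws have KL divergence $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. Flipping $\theta_j$ therefore changes the law of the data by KL divergence at most $54n\eta^2/(Ckw)\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$.

Draw $\theta$ uniformly. The model $\hat T$ has the same form as the candidates, with an averaged parameter $\bar\theta\in[-1,1]^k$ computed without the reward. Call $j$ *misestimated* if $\theta_j\bar\theta_j\le0$. The two-point testing bound shows that each context is misestimated with probability at least $1/4$.

**The learner loses in each misestimated context.** In such a context, the predicted lottery reward is $1/2+b$ for some $b\ge20g$.

Start $\mu$ at the center $x=w$, at any step. By Kolmogorov's inequality, a simple random walk avoids both exits for $w^2/2$ steps with probability at least $1/2$. Independently, the lottery coin succeeds within that many trials with probability at least $1-e^{-1/4}>1/5$. An earlier deadline also leads to the lottery. Hence $V^\mu_{\hat T}\ge1/2+b/10$ at the center.

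Let $\ell$ be the probability that $\hat\pi$ reaches the lottery from this state. It is the same in every model. By (10),
$$g+b\ell\ge b/10,\qquad\text{so}\qquad\ell\ge1/20.$$
The true value of $\hat\pi$ at the center is thus at most $1/2+g-20g\ell\le1/2$.

An arrival at position $1$ must pass the center to exit right, so its true value is also at most $1/2$. Arrivals $(t,1)$ with $t\ge2$ that can reach the right exit have total probability $(w-1)^2/(2Z)\ge2/5$. On each of them, $\hat\pi$ loses at least $g/2$.

It gains on no other arrival, since $\pi^\star$ is optimal, and quitting loses more than $g$. The expected suboptimality, averaged over $\theta$, is therefore at least
$$\frac14\cdot\frac25\cdot\frac g2=\frac\eta{3200}.$$
Some $\theta$ attains at least this average. Since $w\ge\sqrt H/2$ and $k\ge(\log N)/2$, the theorem follows. ∎

### A.8 Proof of Proposition 4

Markov's inequality applied to the likelihood ratios shows that $T^\star\notin\mathcal V$ with probability at most $Ne^{-n\zeta}$. Applied to their square roots, it shows that $\mathcal V$ contains a model with $D^2(\mathbb P^\mu_T,\mathbb P^\star)>2\zeta$ with probability at most $Ne^{n\zeta/2-2n\zeta}$. These probabilities sum to less than $\delta$.

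Outside these events, take $\pi$ Markov without loss of generality. Then
$$J(\tilde\pi,T^\star)\ge\min_{T\in\mathcal V}J(\tilde\pi,T)\ge\min_{T\in\mathcal V}J(\pi,T).$$
Apply Proposition 3 to each $T\in\mathcal V$ with $\nu=\mu$ and $z=2\zeta$, and use $f\le d^\pi_T$. ∎

## Appendix B: Limitations

The results assume finite spaces, a finite horizon, known rewards, and realizability of both the dynamics and a Markov behavior policy. They compare with covered policies and do not address generalization to uncovered ones. The size of the linear program grows with the number of states.

The lower bound applies to the learners defined in Section 4.1. It does not cover occupancy penalties, which charge the agent even where it imitates the behavior policy. It also does not cover reward-dependent model weights, including the critic-dependent weights of PSPO.

For the unpenalized critic, the horizon dependence of the sample complexity lies between $H^{1/2}$ and $H^{3/2}$. We do not close this gap, and we do not give an efficient algorithm for (4).
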